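# Random Features Models with $b$-Bit Weights Are Lossless up to Width $d^{2^b}$

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits does a hidden weight need? We answer this question for Random Features models whose last layer is trained by ridge regression. Let $d$ be the input dimension and $N$ the width. We prove that rounding the hidden weights to $m$ levels, after a fast Hadamard rotation, leaves the distribution of the test error asymptotically unchanged whenever $N\le d^{m-\varepsilon}$. The result holds at every fixed depth, for smooth activations, and for arbitrary distributions of inputs and labels subject only to moment bounds. The exponent is sharp: once $N\ge d^{m+\varepsilon}$, there are tasks that the full precision model learns perfectly and on which no one-hidden-layer network over a given $m$-letter alphabet beats the zero predictor. Thus one bit is lossless up to quadratic width, ternary weights up to cubic width, and $b$ bits up to width $d^{2^b}$. The proof uses neither Gaussian Equivalence nor a formula for the test error.

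## 1 Introduction

Networks with binary or ternary weights are cheap to store and to evaluate, and they often perform about as well as their full precision counterparts (Wang et al., 2023; Ma et al., 2024). Approximation of the weights cannot explain this, since a one-bit copy of a Gaussian matrix has a relative error of about 60%. A theory of low-bit networks has to say why errors of this size can go unnoticed, and at what point they begin to matter.

Akhtiamov, Ghane and Hassibi (2025) proposed the deep Random Features model as a setting for these questions. They concluded that replacing the hidden weights by their signs does not change the limiting test error. Their analysis covers centered inputs with Lipschitz concentration, odd activations, labels generated by the network's own features, and widths proportional to the input dimension. They observed the same behavior on MNIST and asked for a theory of more general data and activations.

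We determine the range in which quantization is lossless, for every number of quantization levels. We prove two results.

1. **Lossless Quantization for Every Data Distribution:** We give an $m$-level quantizer that preserves the law of the test error of a deep Random Features model at all widths $N\le d^{m-\varepsilon}$. The inputs may be non-centered, clustered, sparse or low-dimensional, and the labels are arbitrary. For $m=2$ the quantizer is a familiar one: rotate, take signs, and keep one scale per row.
2. **A Sharp Trade-off Between Precision and Width:** No alphabet of $m$ letters is lossless at widths $N\ge d^{m+\varepsilon}$, even if the quantized weights are optimized. At width $N=d^{\kappa}$ with non-integer $\kappa>1$, the smallest alphabet that is lossless on all tasks therefore has exactly $\lceil\kappa\rceil$ letters.

Section 2 defines the quantizer and the model, and Section 3 discusses earlier work. Section 4 states the theorems and Section 5 explains the method. Complete proofs are in the appendices.

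## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathrm{He}_k$ for the monic Hermite polynomial of degree $k$.

### 2.1 Gauss–Hermite Quantization

Gaussian quadrature provides a symmetric probability distribution on the $m$ zeros of $\mathrm{He}_m$ whose first $2m-1$ moments are those of $\mathcal N(0,1)$.

**Definition 1.** For $m\ge3$, let $Q_m$ be the nondecreasing map that sends $\mathcal N(0,1)$ to this distribution. It acts on matrices entry by entry. For $m=2$, the quantizer acts on each row $w\in\mathbb R^p$ by
$$Q_2(w)=\frac{|w|}{\sqrt p}\,\operatorname{sign}(w).$$

For example, $Q_3$ has levels $-\sqrt3,0,\sqrt3$, taken with probabilities $\frac16,\frac23,\frac16$.

### 2.2 Problem Setting

- **Model Architecture:** Put $d_0=d$ and $x^{(0)}=x$. For $\ell=1,\dots,L$,
$$z^{(\ell)}=W^{(\ell)}x^{(\ell-1)}+o^{(\ell)}(x),\qquad x^{(\ell)}=\frac{\phi(z^{(\ell)})}{\sqrt{d_\ell}},$$
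where $W^{(\ell)}\in\mathbb R^{d_\ell\times d_{\ell-1}}$ has i.i.d. $\mathcal N(0,1)$ entries. The offsets $o^{(\ell)}$ are fixed functions of the input, for instance zero or constant biases. We write $N=d_L$ and $\Phi(x)=\phi(z^{(L)})\in\mathbb R^N$.
- **Quantization:** Each layer has its own rotation $U=HDHD'$. Here $H$ is the orthogonal Walsh–Hadamard matrix and $D,D'$ are independent diagonal matrices of random signs. The quantized model replaces each $W$ by $Q_m(WU^T)\,U$. In dimension $p$, the rotation takes $2p$ bits to store and $O(p\log p)$ operations to apply.
- **Training procedure:** In both models the last layer is
$$\hat a=\arg\min_a\ \mathcal L(a),\qquad \mathcal L(a)=\frac1n\sum_{i=1}^n\bigl(y_i-a^T\Phi(x_i)\bigr)^2+\lambda|a|^2 .$$
- **Performance Metric:** The test error is $\mathbb E_{x,y}(y-\hat a^T\Phi(x))^2$. It is a random variable, denoted by $R_G$ for the Gaussian model and by $R_Q$ for the quantized model.

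**Assumptions 1.** The integers $m\ge2$ and $L\ge1$ and a constant $C_0$ are fixed.

1. **Activation:** $\phi$ is smooth, and each of its derivatives of order at least one is bounded. Examples are tanh, sigmoid, cosine, softplus, GELU and SiLU.
2. **Scaling:** $d,d_1,\dots,d_L$ are powers of two. Moreover $N/C_0\le d_\ell\le C_0N$ for $\ell\ge1$, $N/C_0\le n\le N^{C_0}$ and $d\le N^{C_0}$.
3. **Data:** The law of $x$ does not depend on the rotations, but the law of $y$ given $x$ may. Given the rotations, training and test pairs are i.i.d. and independent of the matrices $W^{(\ell)}$.
4. **Moments:** For every $k\ge1$, the variables $|x|$, $y$ and $o^{(\ell)}_j(x)$ have $L^k$ norm at most $(C_0k)^{C_0}$.

## 3 Related Works

Exact asymptotics for Random Features (Rahimi and Recht, 2007) are available for one hidden layer (Mei and Montanari, 2022; Hu and Lu, 2022), for deep models (Bosch et al., 2023; Schröder et al., 2023), and at polynomial widths (Mei et al., 2022). These works make strong assumptions on the data, typically Gaussian or uniform inputs.

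The closest work is Akhtiamov et al. (2025), described above. Tiomoko Ali et al. (2022) and Gu et al. (2022) obtained lossless ternary constructions by matching infinite-width kernels on Gaussian mixtures. Louart et al. (2018) treated one hidden layer on deterministic data of bounded operator norm in the proportional regime, and noticed that performance can depend on the fourth moment of the weights. Golikov and Yang (2022) and Balasubramanian and Ross (2025) proved universality in the weights for deep networks evaluated on a fixed number of inputs. Zhang and Saab (2024) bound the reconstruction error of a one-bit layer on a calibration set. We know of no earlier result that identifies the widths at which a given number of bits preserves the test error.

Several of our ingredients are classical. Randomized Hadamard transforms come from Ailon and Chazelle (2009). They are used for quantization by Vargaftik et al. (2021) and Tseng et al. (2024), and their compositions are analyzed by Ben-Basat et al. (2026). The law of $Q_3$ appears in Achlioptas (2003), and Dao et al. (2017) built kernel features from Gaussian quadrature. Lemma 1 is a form of the regularized sampling bounds of Bach (2017). Our lower bound uses the principle that a polynomial vanishing on the available weights obstructs approximation by ridge functions (Lin and Pinkus, 1993).

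## 4 Main Results

Our main theorem compares the two test errors directly. It does not require either of them to concentrate or to converge.

**Theorem 1.** *Suppose that Assumptions 1 hold and that*
$$N^{1+\varepsilon}\le d^{\,m}$$
*for a fixed $\varepsilon\in(0,1]$. There is $c=c(m,\varepsilon)>0$ such that, for all $N^{-c}\le\lambda\le C_0$ and every $1$-Lipschitz function $g$,*
$$\bigl|\mathbb E\,g(R_Q)-\mathbb E\,g(R_G)\bigr|\le CN^{-c}.$$
*The constant $C$ depends only on $m,\varepsilon,L,C_0$ and $\phi$. In particular, the bound is uniform over data distributions.*

The next theorem shows that no choice of levels, rotation or rounding rule improves the exponent $m$.

**Theorem 2.** *Let $L=1$, $o^{(1)}=0$, $\phi=\cos+\sin$ and $x\sim\mathcal N(0,I_d/d)$. Fix $\lambda,\varepsilon>0$, and let*
$$d^{\,m+\varepsilon}\le N\le d^{C_0},\qquad N/C_0\le n\le N^{C_0}.$$
*For every orthogonal matrix $U$ and every set $\mathcal A$ of $m$ real numbers, there is a polynomial label $y=y(x)$ of degree $m$ with $\mathbb Ey^2=1$ such that:*

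1. *$R_G\to0$ in probability as $d\to\infty$.*
2. *Every function $\sum_ja_j\phi(q_j^TUx)$ with $q_j\in\mathcal A^d$, of any width, has test error at least $1$.*

*For $\mathcal A=\{-1,1\}$, the same holds even if each $q_j$ carries its own real scale. In this case $\phi$ may be any activation in Assumptions 1 with $\mathbb E\phi''(Z)\ne0$ for $Z\sim\mathcal N(0,1)$.*

**Remark 1.** If the law of $x$ is rotation invariant and there are no offsets, the first rotation can be omitted in Theorem 1. Indeed, $Ux$ has the law of $x$, and the labels may depend on $U$. For one hidden layer with isotropic Gaussian inputs and arbitrary labels, the threshold for plain sign quantization with row scales is therefore $N=d^2$.

**Remark 2.** For general inputs the rotation is necessary, already at proportional width. Let $x$ be uniform on $\{\pm e_1,\pm e_2\}$ and $y=x_1^2-x_2^2$. Then $\mathbb E[y\,\phi(w^Tx)]=0$ whenever $|w_1|=|w_2|$, so an unrotated one-bit layer has test error at least $1$. With $\phi=\cos+\sin$ the Gaussian model has vanishing error (Appendix E).

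**Remark 3.** Theorem 1 extends to minimum norm interpolation if, in both models, the matrix $(\Phi(x_i)^T\Phi(x_k)/n)_{ik}$ has smallest eigenvalue bounded below with probability tending to one. The interpolator is then within $O_{\mathbb P}(\lambda)$ of $\hat a$, both in norm and in root mean square on the training set. Taking $\lambda=N^{-c}$ and using (12) gives $\mathbb Eg(R_Q)-\mathbb Eg(R_G)\to0$ for bounded Lipschitz $g$.

**Remark 4.** The offset $o^{(1)}(x)=v\,\beta^Tx$ gives the spiked Random Features model that describes one gradient step on the first layer (Ba et al., 2022; Moniri et al., 2023). For any fixed spike satisfying the moment bound, the random part of the weights can be quantized without loss while the spike is stored as $d_1+d$ real numbers.

## 5 Our Approach and Contributions

The usual route to universality replaces the features by Gaussian vectors and computes the limiting error in each model. This route is unavailable for arbitrary data. Convergence of the kernels is also insufficient. Our ridge parameter acts on the kernel at scale $\lambda/N$, where finite width still changes the test error by a constant.

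We instead interpolate between Gaussian and quantized weights. Since $2m-1$ moments match, the training objective changes at a rate governed by $\sum_i\partial_i^{2m}$, applied to each row $w$. Write $\xi(w)$ for the correlation of the features with the training residual. The critical term is $\sum_i|\partial_i^m\xi|^2$, the squared diagonal of the tensor $\nabla^m\xi$. It reflects the fact that $\mathrm{He}_m$ vanishes on the alphabet. Since there are about $N$ rows, this term must be $o(1/N)$ on average. Two estimates give this.

The first is a reverse Poincaré inequality for deep networks on arbitrary data (Lemma 6). It says that a function nearly orthogonal to the features is also nearly orthogonal to their derivatives in the weights. We prove it by rotating a layer towards an independent Gaussian matrix. The kernel barely changes along this path, and a smooth function that stays small has small derivatives.

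The second says that after two Hadamard transforms, tensors built from the data have little mass on their diagonals, down to a floor of $d^{-m}$ (Lemma 3). Summing this floor over the rows gives $N/d^m$, which explains the threshold. Both estimates hold simultaneously for all residuals, so we never need to know how the residual depends on the weights or the labels.

## 6 Conclusion and Future Works

A Random Features model of width $N$ needs about $\log_2(\log N/\log d)$ bits per hidden weight, and this precision suffices for all data distributions at once. It is attained by matching the moments of the weights, while the individual weights remain poorly approximated.

Theorem 1 concerns the squared loss with a Euclidean penalty and smooth activations. It does not cover ReLU, the misclassification rate, or the non-Euclidean mirrors considered by Akhtiamov et al. (2025). Theorem 2 uses one hidden layer and labels aligned with the quantization basis, and for $m\ge3$ it does not allow row scales. Whether the threshold increases for labels independent of the rotation remains open.

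## A Scheme of the Proof of Theorem 1

Appendix B studies the rotation and the replacement of a single row. Appendix C compares kernels and derives the reverse Poincaré inequality. Appendix D proves universality of the training objective and deduces Theorem 1. We first fix conventions and record two elementary lemmas.

**Domination.** We write $X\prec Y$ if $\|X/Y\|_{L^k}\le C_{k,\delta}N^\delta$ for all $k\ge1$ and $\delta>0$. When such a bound is asserted "for all $u$", we mean that the supremum of the ratio over $u$ is $\prec1$. The property of being $\prec1$ is preserved by products, by conditional expectations and by maxima over polynomially many indices.

**Truncation.** By Khintchine's inequality and induction over the layers, each preactivation of either model has $L^k$ norm at most $(Ck)^C$. It therefore exceeds $e^{\sqrt{\log N}}$ in absolute value with probability smaller than any power of $N$. Multiply $\phi$ by a smooth cutoff at this scale. Its derivatives remain bounded uniformly in $N$. Since $|\hat a|^2\le\mathcal L(0)/\lambda$, Hölder's inequality shows that the test errors change by $O(N^{-1})$ in $L^1$. From now on, $\sup|\phi|\prec1$.

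**Hybrid networks.** Let $q$ be a quantized standard Gaussian row and $g$ an independent standard Gaussian row. Put
$$w_t=\sqrt t\,q+\sqrt{1-t}\,g .$$
A *hybrid network* uses the matrices $V^{(\ell)}U^{(\ell)}$, where the rows of $V^{(\ell)}$ are independent copies of $w_{t_\ell}$, independent of the rotations and the data. The choice $t_\ell\equiv0$ gives the Gaussian model in law, and $t_\ell\equiv1$ gives the quantized model. All bounds below are uniform in $(t_\ell)\in[0,1]^L$. Standard subgaussian estimates give $w_t^Tv\prec|v|$ for $v$ independent of $w_t$, and $\|V^{(\ell)}\|_{op}\prec\sqrt N$ for $\ell\ge2$.

When layer $\ell$ is under discussion, we write
$$p=d_{\ell-1},\qquad h(x)=U^{(\ell)}x^{(\ell-1)},\qquad \tau=p^{-m/2}\le CN^{-(1+\varepsilon)/2}.$$
Note that $p^{1-m}\le\tau$.

**Samples.** Consider a sample of at most $N^C$ data points. A *weighting* $\nu$ assigns deterministic nonnegative weights of total mass at most $2$ to its members. We write $\|\cdot\|$ for the norm of $L^2(\nu)$, and also for the Frobenius norm of a tensor. We regard $\Phi$ as the operator $a\mapsto a^T\Phi(\cdot)$ into $L^2(\nu)$, with adjoint $\Phi^Tu=\int u\,\Phi\,d\nu$.

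**Standard tools.** We use the following four facts.

- *Matrix Bernstein* (Tropp, 2012). Let $X_i$ be independent centered symmetric $r\times r$ matrices with $\|X_i\|_{op}\le B$ and $\|\sum\mathbb EX_i^2\|_{op}\le v$. Then $\mathbb P(\|\sum X_i\|_{op}\ge s)\le2r\exp(-s^2/(2v+2Bs/3))$.
- *Hypercontractivity* (O'Donnell, 2014). A polynomial of degree $K$ in independent signs, with coefficients in a Euclidean space, satisfies $\|\cdot\|_{L^k}\le(k-1)^{K/2}\|\cdot\|_{L^2}$ for $k\ge2$.
- *Cumulant expansion* (Lytova and Pastur, 2009). A bounded variable $\zeta$ with cumulants $\kappa_k$ satisfies $\mathbb E[\zeta G(\zeta)]=\sum_{k\le K}\frac{\kappa_{k+1}}{k!}\mathbb EG^{(k)}(\zeta)+O(\sup|G^{(K+1)}|)$.
- *Schur's inequality.* The entrywise product satisfies $\|A\circ B\|_{op}\le\|A\|_{op}\|B\|_{op}$.

We also use the following implication for $A,B,\theta\ge0$:
$$|A^2-B^2|\le\theta\bigl(\max(A,B)+\theta\bigr)\quad\Longrightarrow\quad|A-B|\le2\theta. \tag{1}$$

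**Lemma 1.** *Let $v_1,\dots,v_M$ be independent vectors of norm at most $B$, where $M$ and the dimension are at most $N^C$. Put $\hat S=\frac1M\sum v_iv_i^T$ and $S=\mathbb E\hat S$. Then, for all unit vectors $u$,*
$$\Bigl|\sqrt{u^T\hat Su}-\sqrt{u^TSu}\Bigr|\prec B/\sqrt M .$$

*Proof.* Take $B=1$ and $\mu\in[1/M,4]$. The matrices $(S+\mu)^{-1/2}v_iv_i^T(S+\mu)^{-1/2}$ have norm at most $1/\mu$, and their expected squares sum to at most $(M/\mu)I$. Matrix Bernstein gives, for all unit $u$,
$$|u^T(\hat S-S)u|\prec(M\mu)^{-1/2}(u^TSu+\mu).$$
This holds simultaneously for all dyadic $\mu$ in the range. Choose $\mu$ within a factor two of $u^TSu+1/M$ and apply (1). ∎

**Lemma 2.** *(a) For a smooth Banach-valued function $f$ on $[0,1]$, integers $k<K$ and $0<\eta\le1$,*
$$\|f^{(k)}(0)\|\le C_K\bigl(\eta^{-k}\sup\|f\|+\eta^{K-k}\sup\|f^{(K)}\|\bigr).$$
*(b) For a smooth map $\xi$ between Euclidean spaces, a fixed point $w$ and a standard Gaussian vector $g'$,*
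$$\|\nabla^k\xi(w)\|^2\le\mathbb E\,\Bigl|\partial_s^k\,\xi(w\cos s+g'\sin s)\big|_{s=0}\Bigr|^2 .$$

*Proof.* (a) On $[0,\eta]$, the Taylor polynomial of degree $K-1$ is within $\eta^K\sup\|f^{(K)}\|$ of $f$. Recover its coefficients by Lagrange interpolation at $K$ equally spaced points.

(b) The derivative on the right is a polynomial in $g'$ of degree at most $k$, whose part of degree $k$ is $\nabla^k\xi(w)[g',\dots,g']$. Its projection onto the Hermite polynomials of degree $k$ has squared norm $k!\,\|\nabla^k\xi(w)\|^2$. ∎

## B Rotation and Replacement of One Row

### B.1 Diagonals of rotated tensors

For a tensor $T$ of order $m$ on $\mathbb R^p$, possibly with vector entries, let $\operatorname{diag}T=(T_{i\cdots i})_{i\le p}$. When $m=2$, we also subtract the average over $i$.

**Lemma 3.** *In a hybrid network, $\max_{x,i}|h_i(x)|\prec p^{-1/2}$, where $x$ ranges over the sample. Moreover, for all vector-valued functions $\alpha$ on the sample, the tensor $T=\int\alpha\otimes h^{\otimes m}d\nu$ satisfies*
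$$|\operatorname{diag}T|^2\prec\tau\|\alpha\|\bigl(\|T\|+\tau\|\alpha\|\bigr).$$

*Proof.* Put $\tilde h=HD'x^{(\ell-1)}$, so that $h=HD\tilde h$. The signs are independent of $x^{(\ell-1)}$, and $|x^{(\ell-1)}|\prec1$. By Khintchine's inequality, all coordinates of $\tilde h$ and $h$ are $\prec p^{-1/2}$.

For the second claim it suffices to treat scalar $\alpha$ with $\|\alpha\|=1$. The general case follows by summing over coordinates and using Cauchy–Schwarz. The first claim gives
$$|\operatorname{diag}T|^2\prec p^{1-m}, \tag{2}$$
so we may assume $\|T\|\le1$.

**Step 1: Fourier expansion.** Condition on $\tilde h$. Index the coordinates by $\mathbb F_2^{\log_2p}$, so that $H_{ik}=p^{-1/2}(-1)^{i\cdot k}$. For a tuple or a set $I$ of indices, let $\sigma(I)$ be their sum, and let $D_I$ and $\tilde h_I$ be the corresponding products. Parseval's identity gives
$$\sum_iT_{i\cdots i}^2=p^{1-m}\sum_\sigma\Bigl(\sum_{I:\,\sigma(I)=\sigma}D_I\langle\alpha,\tilde h_I\rangle\Bigr)^2 ,$$
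where $I$ runs over $m$-tuples. Since $HD$ is orthogonal, $\sum_I\langle\alpha,\tilde h_I\rangle^2=\|T\|^2$. Up to a factor two, we may treat tuples with and without repeated indices separately.

**Step 2: Repeated indices.** For $m=2$, these are exactly the tuples with $\sigma=0$, and the centering removes them. For $m\ge3$, at most $Cp^{m-2}$ such tuples have a given sum. By Cauchy–Schwarz they contribute at most $C\|T\|^2/p$.

**Step 3: Distinct indices.** Group these tuples into $m$-element sets $S$. The operator $P=\sum_S\tilde h_S\otimes\tilde h_S$ on $L^2(\nu)$ satisfies $\operatorname{Tr}P\prec1$ and $\langle\alpha,P\alpha\rangle\le\|T\|^2$. For $\mu>0$, put $v_S=(P+\mu)^{-1/2}\tilde h_S$. Then
$$\|v_S\|^2\prec\frac{\tau^2}\mu,\qquad\sum_{S,S'}\langle v_S,v_{S'}\rangle^2=\operatorname{Tr}\bigl(P^2(P+\mu)^{-2}\bigr)\prec\frac1\mu .$$
Let $\Gamma$ be the Gram matrix of the vectors $\sum_{\sigma(S)=\sigma}D_Sv_S$, indexed by $\sigma$. The tuples with distinct indices contribute at most
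$$Cp^{1-m}\|\Gamma\|_{op}\bigl(\|T\|^2+\mu\bigr).$$

The terms with $S=S'$ form a diagonal matrix with entries $\prec p^{m-1}\tau^2/\mu$. The remaining terms $D_{S\triangle S'}\langle v_S,v_{S'}\rangle$ form a matrix $\Gamma_1$. Fix $\sigma(S)$ and a nonempty symmetric difference $S\triangle S'$. There are at most $C$ choices of $S\setminus S'$. The intersection $S\cap S'$ then has at most $m-1$ elements and a prescribed sum. Hence each monomial in each entry of $\Gamma_1$ collects at most $Cp^{m-2}$ terms.

Orthogonality of the monomials and Cauchy–Schwarz give $\mathbb E_D\|\Gamma_1\|^2\prec p^{m-2}/\mu$. By hypercontractivity, $\|\Gamma_1\|\prec p^{m/2-1}\mu^{-1/2}$. Therefore
$$p^{1-m}\|\Gamma\|_{op}\prec\frac{\tau^2}\mu+\frac\tau{\sqrt\mu},$$
simultaneously for all dyadic $\mu\in[\tau^2,4]$. Choose $\mu$ within a factor two of $\|T\|^2+\tau^2$. The contribution is then $\prec\tau(\|T\|+\tau)$.

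Combining Steps 2 and 3 with (2) completes the proof, because $\min(\|T\|^2/p,\ p^{1-m})\le\tau\|T\|$. ∎

### B.2 Replacing one row

With $\Delta$ the Laplacian on $\mathbb R^p$, define
$$\mathcal D=\sum_i\partial_i^{2m}\quad(m\ge3),\qquad\qquad\mathcal D=\sum_i\partial_i^4-\frac3p\,\Delta^2\quad(m=2).$$

**Lemma 4.** *Suppose that, for $1\le k\le2m+2$, all partial derivatives of $F:\mathbb R^p\to\mathbb R$ of order $k$ are bounded by $Ap^{-k/2}$. Then*
$$\Bigl|\frac d{dt}\mathbb EF(w_t)\Bigr|\le C\,\mathbb E|\mathcal DF(w_t)|+CA\tau^2 .$$

*Proof.* Gaussian integration by parts gives
$$\frac d{dt}\mathbb EF=\frac1{2\sqrt t}\,\mathbb E[q^T\nabla F]-\frac12\,\mathbb E\Delta F .$$
For $m\ge3$, the entries of $q$ are independent and have variance one. Apart from the variance, their only nonzero cumulant of order at most $2m+1$ has order $2m$. Apply the cumulant expansion with $K=2m$ to each entry. The Laplacians cancel, and a bounded multiple of $\mathbb E\mathcal DF$ remains. The error is $O(p\cdot Ap^{-m-1})=O(A\tau^2)$.

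For $m=2$ we have $q=\sqrt\rho\,\zeta$, where $\zeta$ is a uniform sign vector and $\rho\sim\chi_p^2/p$ is independent of it. Expanding conditionally on $\rho$ gives
$$\frac d{dt}\mathbb EF=\frac12\,\mathbb E[(\rho-1)\Delta F]-\frac t6\,\mathbb E\Bigl[\rho^2\sum_i\partial_i^4F\Bigr]+O(Ap^{-2}).$$
Put $G(\rho)=\mathbb E[\Delta F\mid\rho]$. Integration by parts against the gamma density gives $\mathbb E[(\rho-1)G]=\frac2p\mathbb E[\rho G']$. The cumulant expansion with $K=2$ gives $G'(\rho)=\frac t2\mathbb E[\Delta^2F\mid\rho]+O(A\rho/p)$. Thus
$$\frac d{dt}\mathbb EF=-\frac t6\,\mathbb E\Bigl[\rho^2\sum_i\partial_i^4F-\frac{3\rho}p\Delta^2F\Bigr]+O(Ap^{-2}).$$

It remains to replace $\rho$ and $\rho^2$ by $1$. Let $B(\rho)$ be the conditional expectation of either $\sum_i\partial_i^4F$ or $\Delta^2F/p$. Then $B=O(A/p)$. Also $B'=O(A/p)$, because $|\mathbb E[\zeta_if(\zeta_i)]|\le\sup|f'|$ for every smooth $f$. For $k=1,2$, it follows that
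$$|\mathbb E[(\rho^k-1)B(\rho)]|\le\frac{CA}p\Bigl(|\mathbb E\rho^k-1|+\mathbb E\bigl[|\rho^k-1|\,|\rho-1|\bigr]\Bigr)=O(Ap^{-2}).\qquad∎$$

We will apply $\mathcal D$ to expressions $\langle\eta,B\eta\rangle$, where $\eta$ is vector-valued and $B$ is a constant symmetric operator. The terms in which both copies of $\eta$ receive $m$ derivatives will be called the *middle terms*. Their sum is bounded in absolute value by
$$C\|B\|_{op}\Bigl(|\operatorname{diag}\nabla^m\eta|^2+\mathbb 1_{m=2}\,\tau\|\nabla^2\eta\|^2\Bigr). \tag{3}$$
This is immediate for $m\ge3$. For $m=2$, write $B[v]=\langle v,Bv\rangle$. The sum equals
$$6\sum_iB[\partial_i^2\eta]-\frac6pB[\Delta\eta]-\frac{12}p\sum_{i,k}B[\partial_i\partial_k\eta]
=6\sum_iB\Bigl[\partial_i^2\eta-\frac{\Delta\eta}p\Bigr]-\frac{12}p\sum_{i,k}B[\partial_i\partial_k\eta].$$
The centering in this identity is produced by the row scale in $Q_2$.

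## C Kernels and the Reverse Poincaré Inequality

Let $K_\ell(x,x')$ be the inner product of the outputs $x^{(\ell)}$ at the inputs $x$ and $x'$. For a positive semidefinite kernel $K$ on the sample, define
$$\Gamma_\ell(K)(x,x')=\frac1{d_\ell}\sum_j\mathbb E\,\phi\bigl(Z(x)+o_j^{(\ell)}(x)\bigr)\,\phi\bigl(Z(x')+o_j^{(\ell)}(x')\bigr),\qquad Z\sim\mathcal N(0,K).$$
Put $\bar K_0=K_0$ and $\bar K_\ell=\Gamma_\ell(\bar K_{\ell-1})$. These kernels do not depend on the weights. Finally, let
$$[K](u)=\Bigl(\iint u(x)K(x,x')u(x')\,d\nu\,d\nu\Bigr)^{1/2},$$
$$\operatorname{dist}(K,K')=\sup_{\|u\|\le1}\bigl|[K](u)-[K'](u)\bigr|+\max_x|K(x,x)-K'(x,x)| .$$

**Lemma 5.** *In every hybrid network, $\operatorname{dist}(K_\ell,\bar K_\ell)\prec N^{-1/2}$ for all $\ell\le L$.*

*Proof.* We use induction on $\ell$. Condition on the inputs, the earlier layers and $U^{(\ell)}$. Let $K^{(t)}$ be the conditional mean of $K_\ell$ when $t_\ell=t$. In particular, $K^{(0)}=\Gamma_\ell(K_{\ell-1})$.

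**Step 1: Sampling.** Lemma 1 and Hoeffding's inequality give $\operatorname{dist}(K_\ell,K^{(t_\ell)})\prec N^{-1/2}$.

**Step 2: Changing the law of the rows.** Fix $j$ and $u$ with $\|u\|\le1$. All bounds in this step and the next are uniform in both. Put
$$\xi(w)=\int u\,\phi(w^Th+o_j^{(\ell)})\,d\nu,\qquad Y(t)=\mathbb E\,\xi(w_t)^2,\qquad Y_*=\sup_tY(t).$$
The vector $w_t\cos s+g'\sin s$ has the law of $w_{t\cos^2s}$. Hence $f(s)=\xi(w_t\cos s+g'\sin s)$ has norm at most $\sqrt{Y_*}$ in $L^2$ of the probability space. By the chain rule, each derivative of $f$ has norm $\prec1$ there. Apply Lemma 2 with $\eta=N^{-\delta}$, where $\delta$ is arbitrary and $K$ is large. For every fixed $k$ this gives
$$\bigl(\mathbb E\|\nabla^k\xi(w_t)\|^2\bigr)^{1/2}\prec\sqrt{Y_*}+N^{-1/2}. \tag{4}$$

By Lemma 3, partial derivatives of $\xi$ of order $k\ge0$ are $\prec p^{-k/2}$, uniformly in $w$. Expand $\mathcal D(\xi^2)$ by the product rule.

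- Terms containing an undifferentiated $\xi$ sum to $\prec p^{1-m}|\xi|\le\tau|\xi|$.
- A term containing $\partial_i^k\xi$ with $1\le k\le m-1$ is $\prec|\partial_i^k\xi|\,p^{-(m+1)/2}$. Summing over $i$ gives $\prec\tau\|\nabla^k\xi\|$. For $m=2$ this includes the terms from $\Delta^2/p$, whose second index is averaged.
- By (3) and Lemma 3, the middle terms sum to $\prec\tau(\|\nabla^m\xi\|+\tau)$.

Lemma 4 and (4) now give $|Y'(t)|\prec N^{-1/2}(\sqrt{Y_*}+N^{-1/2})$. By (1), the oscillation of $\sqrt Y$ on $[0,1]$ is $\prec N^{-1/2}$. The same holds for $[K^{(t)}](u)$, which is the root mean square of $\sqrt{Y(t)}$ over $j$.

For the diagonal entries, Lemma 4 applied to $\phi(w^Th(x)+o_j^{(\ell)}(x))^2$ gives a change $\prec p^{1-m}\le\tau$. Thus $\operatorname{dist}(K^{(t)},K^{(0)})\prec N^{-1/2}$.

**Step 3: Changing the input kernel.** Put $E=\bar K_{\ell-1}-K_{\ell-1}$ and $K_\theta=K_{\ell-1}+\theta E$ for $\theta\in[0,1]$. Realize $Z\sim\mathcal N(0,K_\theta)$ as $Z(x)=g^Th_\theta(x)$ with $g$ standard Gaussian. Write $z=Z+o_j^{(\ell)}$, and redefine $\xi=\int u\,\phi(z)\,d\nu$ and $Y(\theta)=\mathbb E\xi^2$. With $v=u\,\phi'(z)$, Gaussian interpolation gives
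$$Y'(\theta)=\mathbb E\iint v(x)E(x,x')v(x')\,d\nu\,d\nu+\mathbb E\Bigl[\xi\int u\,\phi''(z)\,E(x,x)\,d\nu\Bigr].$$
By the induction hypothesis, the second term is $\prec N^{-1/2}\sqrt{Y(\theta)}$. The double integral is $\prec N^{-1/2}([K_\theta](v)+N^{-1/2})$, because $[K_\theta](v)$ lies between its values at $\theta=0$ and $\theta=1$.

Now $[K_\theta](v)=|\nabla_g\xi|$. The argument for (4), with a Gaussian row, bounds its expectation by $\prec\sqrt{Y(\theta)}+N^{-1/2}$. Hence $|Y'|\prec N^{-1/2}(\sqrt Y+N^{-1/2})$, and (1) applies as in Step 2. On the diagonal, the derivative of $\mathbb E\phi(z(x))^2$ in $\theta$ is $\frac12E(x,x)\,\mathbb E(\phi^2)''(z(x))$, which is $\prec N^{-1/2}$. Thus $\operatorname{dist}(K^{(0)},\bar K_\ell)\prec N^{-1/2}$.

The triangle inequality completes the induction. ∎

**Lemma 6.** *Fix $k\ge1$ and a layer $\ell$ of a hybrid network. Let $\nabla_j$ denote differentiation in row $j$ of $V^{(\ell)}$, with $u$ held fixed. Then, for all $u\in L^2(\nu)$,*
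$$\sum_j\|\nabla_j^k\,\Phi^Tu\|^2\prec|\Phi^Tu|^2+\|u\|^2 .$$

*Proof.* Let $M=N\bar K_L+I$, regarded as an operator on $L^2(\nu)$. Since $|\Phi^Tu|=\sqrt N\,[K_L](u)$, Lemma 5 gives
$$\|\Phi^TM^{-1/2}\|_{op}\prec1,\qquad\langle u,Mu\rangle\prec|\Phi^Tu|^2+\|u\|^2\quad\text{for all }u. \tag{5}$$

Let $G'$ be an independent standard Gaussian matrix, and let $\Phi_s$ be the features obtained by replacing $V^{(\ell)}$ with $V^{(\ell)}\cos s+G'\sin s$. For each $s\in[0,1]$ this is again a hybrid network. Thus $f(s)=\Phi_s^TM^{-1/2}$ satisfies $\|f(s)\|_{op}\prec1$.

Every $s$-derivative of every preactivation is $\prec1$. This is clear in layer $\ell$. It propagates to the later layers by the chain rule, since each later row is independent of the vector it multiplies. Hence $\|f^{(K)}(s)\|_{op}\prec\sqrt N$ for every fixed $K$.

Apply Lemma 2(a) in $L^r$ of the probability space, with $\eta=N^{-\delta}$, where $r$ and $\delta$ are arbitrary and $K$ is large. This gives $\|f^{(k)}(0)\|_{op}\prec1$. Lemma 2(b), applied to the whole matrix $V^{(\ell)}$, now yields
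$$\sum_j\|\nabla_j^k\,\Phi^Tu\|^2\le\langle u,Mu\rangle\ \mathbb E_{G'}\|f^{(k)}(0)\|_{op}^2 .$$
The last factor is $\prec1$ and does not depend on $u$. The claim follows from (5). ∎

## D Universality of the Test Error

### D.1 The training objective

For a weighting $\nu$, put $J_\nu=\min_a\bigl(\|y-\Phi a\|^2+\lambda|a|^2\bigr)$. In this appendix, $\prec$ also hides a power of $1+1/\lambda$ whose exponent depends only on $m$.

**Lemma 7.** *Let $\nu,\nu'$ be two weightings. Let $G$ have derivatives of orders $1,\dots,2m+2$ bounded by $1$, and put $F=G(J_\nu-J_{\nu'})$. The expectations of $F$ in the Gaussian and quantized models differ by $\prec N^{-\varepsilon/2}$.*

*Proof.* Take $t_\ell=t$ in every layer. Then $\frac d{dt}\mathbb EF$ is a sum over all rows of derivatives of the kind bounded in Lemma 4. Fix a layer $\ell$, and let $w$ be row $j$ of $V^{(\ell)}$.

**Step 1: Derivatives of the features.** The vector $\Phi(x)$ depends on $w$ only through $z_j^{(\ell)}(x)$. For a tuple $I$ of $k\ge1$ indices, therefore,
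$$\partial_I\Phi(x)=\Xi_j^{(k)}(x)\prod_{i\in I}h_i(x),\qquad\text{where }\ \Xi_j^{(k)}=\bigl(\partial/\partial z_j^{(\ell)}\bigr)^k\Phi . \tag{6}$$
Let $\Xi^{(k)}(x)$ be the matrix with columns $\Xi_j^{(k)}(x)$. By the chain rule, it is built from the identity matrix by a bounded number of the following operations: sums, entrywise products, left multiplication by bounded diagonal matrices, and left multiplication by $V^{(\ell')}U^{(\ell')}/\sqrt{d_{\ell'-1}}$ with $\ell'>\ell$. Schur's inequality and Lemma 3 give
$$\max_x\|\Xi^{(k)}(x)\|_{op}\prec1,\qquad\|\partial_I\Phi\|_{op}\prec p^{-k/2}. \tag{7}$$
These bounds hold for all values of $V^{(\ell)}$, with a random factor that does not depend on $V^{(\ell)}$.

**Step 2: A resolvent identity.** On $\mathbb R^N\oplus L^2(\nu)$, define the symmetric operator
$$\mathcal H=\begin{pmatrix}\lambda I&\Phi^T\\ \Phi&-I\end{pmatrix}.$$
Since $\langle(a,-u),\mathcal H(a,u)\rangle=\lambda|a|^2+\|u\|^2$, we have $\|\mathcal H^{-1}\|_{op}\le1+1/\lambda$. The vector $v=(a,u)=\mathcal H^{-1}(0,y)$ consists of the minimizer $a$ and its residual $u=\Phi a-y$. Moreover,
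$$J_\nu=-\langle(0,y),\mathcal H^{-1}(0,y)\rangle .$$
By (7), partial derivatives of order $k\le2m+2$ of $\mathcal H^{-1}$, $J_\nu$ and $F$ are $\prec p^{-k/2}$, uniformly in $w$. Thus Lemma 4 applies conditionally on everything except $w$, with $A\prec1$.

It remains to bound $\mathcal DF$ at the realized value $w^0$ of the row. Freeze $v$ at $w^0$, and put
$$\mathcal E(w)=\mathcal H(w)-\mathcal H(w^0),\qquad\eta(w)=\mathcal E(w)\,v .$$
The resolvent identity gives
$$J_\nu(w)=J_\nu(w^0)+\langle v,\mathcal E(w)v\rangle-\langle\eta(w),\mathcal H(w)^{-1}\eta(w)\rangle . \tag{8}$$
We call the last two terms the *linear part* and the *quadratic part*.

**Step 3: The influence of a row.** Define
$$\beta_j=\max_{1\le k\le2m}\|a^T\Xi_j^{(k)}\|+\max_{1\le k\le m}\|\nabla_j^k\,\Phi^Tu\| .$$
We have $|a|+\|u\|\prec1$ and $\Phi^Tu=-\lambda a$. Hence (7) and Lemma 6 give
$$\sum_j\beta_j^2\prec1. \tag{9}$$
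The two components of $\partial_I\eta$ are $\partial_I\Phi^Tu$ and $(\partial_I\Phi)a$. By (6), at $w^0$ we have
$$|\langle v,\partial_I\mathcal E\,v\rangle|\prec\beta_j\,p^{-|I|/2}\quad(|I|\le2m),\qquad\|\nabla^k\eta\|\prec\beta_j\quad(k\le m). \tag{10}$$
Apply Lemma 3 to the first component of $\nabla^m\eta$, with $\alpha=u\,\Xi_j^{(m)}$. For the second component use $\sum_ih_i^{2m}\prec p^{1-m}$. Since $\beta_j\prec1$, we obtain
$$|\operatorname{diag}\nabla^m\eta|^2\prec\tau(\beta_j+\tau). \tag{11}$$
The same statements hold for $\nu'$. From now on, $\beta_j$ denotes the sum of the two corresponding quantities.

**Step 4: Bounding $\mathcal DF$.** Insert (8), for both weightings, into $F$, and expand $\mathcal DF(w^0)$ by the chain and product rules. Every differentiated factor of order $k$ is $\prec p^{-k/2}$. Since $\eta(w^0)=0$, every copy of $\eta$ in a nonzero term is differentiated. There are three kinds of terms.

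- A term containing a derivative of a linear part is $\prec\beta_jp^{-m}$, by (10). These terms sum to $\prec\beta_jp^{1-m}\le\tau\beta_j$.
- A term containing $\partial_i^k\eta$ with $1\le k\le m-1$ is $\prec|\partial_i^k\eta|\,p^{-(m+1)/2}$. By Cauchy–Schwarz and (10), these terms sum to $\prec\tau\beta_j$. As before, the second index of $\Delta^2/p$ is averaged.
- In every remaining term, two copies of $\eta$ receive $m$ derivatives each, which uses all $2m$ derivatives. These terms sum to $\pm G'$ times the middle terms of $\langle\eta,\mathcal H(w^0)^{-1}\eta\rangle$, once for each weighting. By (3), (10) and (11), the sum is $\prec\tau(\beta_j+\tau)$.

Thus $|\mathcal DF|\prec\tau(\beta_j+\tau)$. By Lemma 4 and (9), layer $\ell$ contributes
$$\prec\ \tau\,\mathbb E\sum_j\beta_j+N\tau^2\ \prec\ \sqrt N\,\tau+N\tau^2\ \prec\ N^{-\varepsilon/2}$$
to $|\frac d{dt}\mathbb EF|$. Sum over the layers and integrate over $t\in[0,1]$. ∎

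### D.2 Proof of Theorem 1

Draw $N^4$ further independent data points, and let $\hat R(a)$ be the mean squared error of $a$ on them. The following estimates hold in each of the two models. Let $R$ denote the test error of that model.

Conditionally on the weights and rotations, the vectors $\Phi(x_i)$ are i.i.d. and have norm at most $\sqrt N\sup|\phi|$. Apply Lemma 1 to the training sample and to the new sample. Since $n\ge N/C_0$, we get, for all $a$,
$$\|\Phi a\|_{\mathrm{new}}+\bigl(\mathbb E_x(a^T\Phi(x))^2\bigr)^{1/2}\prec\|\Phi a\|_{\mathrm{train}}+|a| , \tag{12}$$
where the subscripts denote root mean squares over the two samples. As $\mathcal L(\hat a)\le\mathcal L(0)\prec1$, it follows that $\hat R(\hat a)\prec1$. Also $|\hat a^T\Phi(x)|\prec\sqrt N$, so a variance bound over the new sample gives $\mathbb E|\hat R(\hat a)-R|\prec N^{-1}$.

For $s\in[0,1]$, let $a_s$ minimize $\mathcal L+s\hat R$, and let $J_s$ be the minimal value. Optimality gives, for $s>0$,
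$$\hat R(a_s)\le\frac{J_s-J_0}s\le\hat R(\hat a)$$
and
$$\|\Phi(a_s-\hat a)\|_{\mathrm{train}}^2+\lambda|a_s-\hat a|^2=\mathcal L(a_s)-\mathcal L(\hat a)\le s\,\hat R(\hat a)\prec s .$$
By (12), $|\hat R(a_s)-\hat R(\hat a)|\prec\sqrt s$. Consequently,
$$\mathbb E\Bigl|R-\frac{J_s-J_0}s\Bigr|\prec\sqrt s+N^{-1}. \tag{13}$$

Let $g_s$ be a mollification of the test function $g$ at scale $s$, so that $|g_s-g|\le Cs$. The derivatives of $z\mapsto g_s(z/s)$ of orders $1,\dots,2m+2$ are bounded by $Cs^{-4m-4}$. Both $J_s$ and $J_0$ have the form $J_\nu$, so Lemma 7 and (13) give
$$|\mathbb Eg(R_Q)-\mathbb Eg(R_G)|\prec\sqrt s+N^{-1}+s^{-4m-4}N^{-\varepsilon/2}.$$
Take $s=N^{-\varepsilon/(16m+16)}$. The right side is then at most $3N^{-\varepsilon/(32m+32)}$. If $c=c(m,\varepsilon)$ is small enough and $\lambda\ge N^{-c}$, the hidden power of $1+1/\lambda$ is absorbed and the bound is at most $CN^{-c}$. ∎

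## E Proof of Theorem 2

The laws of $x$ and of the Gaussian weights are rotation invariant, so we may take $U=I$. Write $x=\gamma/\sqrt d$ with $\gamma\sim\mathcal N(0,I_d)$. Put $\mu_k(r)=\mathbb E\phi^{(k)}(rZ)$ for $Z\sim\mathcal N(0,1)$. Gaussian integration by parts gives
$$\mathbb E_x\bigl[\mathrm{He}_k(\gamma_i)\,\phi(w^Tx)\bigr]=\Bigl(\frac{w_i}{\sqrt d}\Bigr)^k\mu_k\Bigl(\frac{|w|}{\sqrt d}\Bigr)\qquad\text{for fixed }w, \tag{14}$$
$$\mathbb E_w\bigl[\mathrm{He}_k(w_i)\,\phi(w^Tx)\bigr]=x_i^k\,\mu_k(|x|)\qquad\text{for }w\sim\mathcal N(0,I_d). \tag{15}$$
For $\phi=\cos+\sin$ we have $\mu_k(r)=s_ke^{-r^2/2}$, where $s_k=\phi^{(k)}(0)\in\{-1,1\}$.

**The quantized model.** Write $P(t)=\prod_{\alpha\in\mathcal A}(t-\alpha)=\sum_{k=0}^mp_kt^k$. Let $y$ be proportional to
$$\sum_{k=0}^mp_k\,s_k\,d^{k/2}\,\mathrm{He}_k(\gamma_1),$$
normalized so that $\mathbb Ey^2=1$. By (14), $\mathbb E_x[y\,\phi(w^Tx)]$ is a multiple of $P(w_1)$, so it vanishes for all $w\in\mathcal A^d$. Every linear combination $f$ of such features therefore satisfies
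$$\mathbb E(y-f)^2=1+\mathbb Ef^2\ge1 .$$

For the final assertion of the theorem, take $y=(\gamma_1^2-\gamma_2^2)/2$. By (14), its correlation with $\phi(w^Tx)$ is a multiple of $w_1^2-w_2^2$. This vanishes whenever $w$ is a real multiple of a sign vector.

**The Gaussian model.** In both cases $y=\sum_{i\le2}\sum_{k\le m}b_{ik}\gamma_i^k$, where the coefficients are bounded and $\mu_k(1)\ne0$ for every $k$ that occurs. Summing over these $k$, put
$$\psi(w)=\sum_{i,k}\frac{b_{ik}\,d^{k/2}}{\mu_k(1)}\,\mathrm{He}_k(w_i),\qquad a^*_j=\frac{\psi(w_j)}N ,$$
where $w_j$ is row $j$ of $W^{(1)}$. By (15),
$$\mathbb E_w[\psi(w)\phi(w^Tx)]=\sum_{i,k}b_{ik}\,\gamma_i^k\,\frac{\mu_k(|x|)}{\mu_k(1)} .$$
Each $\mu_k$ is Lipschitz, so this function is within $O(d^{-1/2})$ of $y$ in $L^2$. The predictor $a^{*T}\Phi(x)$ is an average of $N$ independent unbiased estimates of it, each with second moment $O(d^m)$. Hence
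$$\mathbb E\,\mathcal L(a^*)=\mathbb E\bigl(y-a^{*T}\Phi(x)\bigr)^2+\lambda\,\mathbb E|a^*|^2\le C\Bigl(\frac1d+\frac{d^m}N\Bigr)\le CN^{-c'}$$
for some $c'>0$.

Optimality of $\hat a$ gives
$$\|\Phi(\hat a-a^*)\|_{\mathrm{train}}^2+\lambda|\hat a-a^*|^2\le\mathcal L(a^*).$$
The truncation of Appendix A and inequality (12) do not use the relation between $N$ and $d^m$, so they apply here. They show that $\mathbb E_x((\hat a-a^*)^T\Phi(x))^2\to0$ in probability. Therefore $R_G\to0$ in probability. ∎

For Remark 2, take $\psi(w)=-\sqrt e\,(w_1^2-w_2^2)$. By (15), $\mathbb E_w[\psi(w)\phi(w^Tx)]=x_1^2-x_2^2$ on the unit sphere. The same argument gives $\mathbb E\mathcal L(a^*)=O(1/N)$, and again $R_G\to0$ in probability.
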